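\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\def\Reals{\mathbb R}
\def\E{\mathbf E}
\def\cH{\mathcal H}
\def\cF{\mathcal F}
\def\eps{\varepsilon}
\def\dif{\,\mathrm d}
\def\bd#1{\boldsymbol{#1}}
\def\ave#1{\langle #1\rangle}
\def\1{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Function approximation by neural nets of finite width: Entropic regularization and sharp error bounds for the McKean--Vlasov limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tzen and Raginsky showed that entropy-regularized function approximation by an infinitely wide two-layer net is a McKean--Vlasov control problem solved by a F\"ollmer drift. We prove a finite-width form of their theorem, with error bounds that are optimal jointly in the width $N$ and the inverse temperature $\beta$. For features of unit diameter and $1\le\beta\le N$, any $k$ optimally controlled weight trajectories are within relative entropy $7\beta k(k+\beta)/N^2$ of $k$ independent F\"ollmer processes. For one trajectory, the log-likelihood ratio is uniformly bounded by $3\beta^{3/2}/N$. The optimal cost exceeds its mean-field value by $\frac1{2N}\log\det(I+\beta\Sigma)+O(\beta^2/N^2)$, where $\Sigma$ is the covariance of the features under the mean-field optimum. All constants are absolute, and no smoothness or log-Sobolev inequality is needed. Each of the three bounds is attained up to a constant factor.
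\end{abstract}

\section{Introduction}

The classical way to obtain a finite neural net from an integral representation $\int\sigma(x;w)\mu(\mathrm dw)$, going back to \citet{barron}, is to sample its hidden units independently from $\mu$. Mean-field theory \citep{mei} takes $\mu$ itself as the optimization variable. Within this theory, \citet{tr} studied neurons that steer their own Brownian motions so as to balance control effort against $\beta$ times the $L^2$ risk of the resulting net. They passed heuristically from $N$ neurons to a McKean--Vlasov control problem. Their Theorem~3 solves the limiting problem: the optimal control is the F\"ollmer drift for the minimizer $\mu^\star$ of a free energy.

In this paper, we determine how accurately that solution describes $N$ neurons. Small risk generally requires large $\beta$, so the dependence of the error on $\beta$ matters as much as its dependence on $N$. We first study the Gibbs law of the terminal weights, which is a static problem, and then transfer the results to the controlled dynamics.

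For the static problem, two kinds of bounds are known on the relative entropy between $k$ neurons and $(\mu^\star)^{\otimes k}$. The estimates of \citet{nitanda} and \citet{nitandaetal} give $O(\beta k/N)$. They involve no log-Sobolev constant, but their order in $N$ is not optimal. The optimal order $k^2/N^2$ was obtained by \citet{lacker} for weak interactions, and by \citet{rw} for positive semidefinite interactions of any strength. The constant in the latter result involves derivatives of the interaction and several powers of a log-Sobolev constant, whose general estimate in our setting is exponential in $\beta$. Ren and Wang leave open the optimal dependence on the interaction strength. Beyond relative entropy, \citet{zhang} treats R\'enyi divergences under very weak interaction, and \citet{sharrock} expand the one-neuron density uniformly as $N\to\infty$ with the problem held fixed. We prove bounds for every $N$ and $\beta$, with the optimal dependence on both. For $1\le\beta\le N$, the worst-case relative entropy has order $\beta k(k+\beta)/N^2$, and the worst-case uniform error of the one-neuron log-density has order $\beta^{3/2}/N$.

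For the dynamic problem, the rate $1/N$ for values \citep{cjms} and the sharp rate of propagation of chaos \citep{al} are known for general mean-field control problems under regularity assumptions. In our problem the coefficient of $1/N$ in the value is a Fredholm determinant. At fixed $\beta$, such limits are classical \citep{bolthausen}; see \citet{dgr} for recent results on singular kernels. Our contribution is a remainder bound of the optimal order $\beta^2/N^2$, with an absolute constant. The main result is Theorem~\ref{thm:main}, and the matching lower bounds are in Theorem~\ref{thm:lower}. Like \citet{tr}, we work with squared loss and bounded features. Several of the works above allow other losses or unbounded interactions, which we do not treat.

\section{Problem setup}

Let $\pi$ be a Borel probability measure on a Euclidean input space, let $\cH:=L^2(\pi)$, and let $f\in\cH$ be the target. A neuron with weight $w\in\Reals^d$ computes the feature $\phi(w):=\sigma(\cdot;w)$. We make a single assumption.

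\begin{assumption}\label{as}
The map $\phi:\Reals^d\to\cH$ is measurable, and $\|\phi(w)-\phi(w')\|\le\kappa$ for all $w,w'$.
\end{assumption}

\noindent This holds with $\kappa=2\|\sigma\|_\infty$ for every bounded measurable activation. For a probability measure $\mu$ on $\Reals^d$, put
\[
\hat f_\mu:=\int\phi\dif\mu,\qquad R(\mu):=\|f-\hat f_\mu\|^2 .
\]
When $\mu$ is the empirical measure of $\bd w=(w^1,\dots,w^N)$, we write $\hat f_N(\bd w)$ and $R_N(\bd w)$.

Fix $\beta,T>0$. Controls are always progressively measurable with $\E\int_0^T\|u_t\|^2\dif t<\infty$, and two controls are identified if they agree almost surely for almost every $t$. Given independent Brownian motions $B^i$, the \emph{$N$-neuron problem} is to minimize
\begin{equation}\label{eq:JN}
J_N(\bd u):=\E\Big[\frac1{2N}\sum_{i=1}^N\int_0^T\|u^i_t\|^2\dif t+\frac\beta2R_N(\bd W_T)\Big],\qquad W^i_t=\int_0^tu^i_s\dif s+B^i_t .
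\end{equation}
For exchangeable strategies, this is the cost per neuron of \citet{tr}. Their \emph{mean-field problem} is to minimize
\begin{equation}\label{eq:J}
J(u):=\E\Big[\frac12\int_0^T\|u_t\|^2\dif t\Big]+\frac\beta2R\big(\mathrm{Law}(W_T)\big),\qquad W_t=\int_0^tu_s\dif s+B_t .
\end{equation}
We denote the two infima by $J_N^\star$ and $J^\star$. Our aim is to compare these values and the processes that attain them.

\subsection{Notation}

We write $\gamma_T$ for the law $N(0,TI)$, $\bd\gamma_T$ for the Wiener measure on $[0,T]$, and $D(\cdot\|\cdot)$ for relative entropy. For $v\in\cH$, $v\otimes v$ is the operator $h\mapsto\ave{v,h}v$. Operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. The letter $c$ denotes a positive absolute constant, not necessarily the same at each occurrence. Throughout,
\[
b:=\beta\kappa^2,\qquad \eps:=b/N,\qquad \psi(s):=\min\{s,s^2\}.
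\]

\section{Finite-width free energy minimization problem}

The static objects attached to \eqref{eq:J} and \eqref{eq:JN} are the free energy and the Gibbs measure
\[
F(\mu):=\frac12R(\mu)+\frac1\beta D(\mu\|\gamma_T),\qquad
P(\mathrm d\bd w)\propto e^{-N\beta R_N(\bd w)/2}\,\gamma_T^{\otimes N}(\mathrm d\bd w).
\]
We begin with the Boltzmann fixed-point condition \citep{mei,tr} and a standard consequence of it. The short proof shows that Assumption~\ref{as} suffices.

\begin{proposition}\label{prop}
The functional $F$ has a unique minimizer $\mu^\star$. With $f^\star:=\hat f_{\mu^\star}$, its density $\rho^\star:=\mathrm d\mu^\star/\mathrm d\gamma_T$ is proportional to $\exp(-\beta\ave{f^\star-f,\phi})$. For every probability measure $\mu$,
\begin{equation}\label{eq:square}
\frac\beta2R(\mu)=\beta F(\mu^\star)-\int\log\rho^\star\dif\mu+\frac\beta2\|\hat f_\mu-f^\star\|^2 .
\end{equation}
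\end{proposition}

\begin{proof}
Lemma~\ref{lm:fixed}, applied to $\gamma_T$ and $\phi$ with $a=\beta$ and $h=-\beta f$, gives a measure $\mu^\star$ with a density of the stated form. For this measure,
\[
\beta\ave{f^\star-f,\hat f_\mu-f^\star}=D(\mu^\star\|\gamma_T)-\int\log\rho^\star\dif\mu .
\]
Expanding $R(\mu)=\|(f^\star-f)+(\hat f_\mu-f^\star)\|^2$ gives \eqref{eq:square}. Adding $D(\mu\|\gamma_T)$ yields $\beta F(\mu)\ge\beta F(\mu^\star)+D(\mu\|\mu^\star)$, so $\mu^\star$ is the unique minimizer.
\end{proof}

Let $\Sigma:=\int(\phi-f^\star)\otimes(\phi-f^\star)\dif\mu^\star$. Set $\mu:=\mu^\star$ and $y:=\sqrt{\beta/N}\,(\phi-f^\star)$. Applying \eqref{eq:square} to empirical measures, we obtain
\begin{equation}\label{eq:P}
P(\mathrm d\bd w)=\frac1Ze^{-\|S\|^2/2}\mu^{\otimes N}(\mathrm d\bd w),\qquad S:=\sum_{i=1}^Ny(w^i),
\end{equation}
where the normalizing constant $Z$ satisfies
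\begin{equation}\label{eq:Z}
\int e^{-N\beta R_N/2}\dif\gamma_T^{\otimes N}=e^{-N\beta F(\mu^\star)}Z .
\end{equation}

\subsection{The static formulation: marginals and partition function}

In this subsection, $\mu$ may be any probability measure and $y$ any measurable map into a separable Hilbert space such that
\begin{equation}\label{eq:centered}
\int y\dif\mu=0,\qquad \|y(w)-y(w')\|^2\le\eps\quad\text{for all }w,w'.
\end{equation}
We then call \eqref{eq:P} a \emph{centered system} and put $b=N\eps$. Note that $\|y(w)-\int y\dif\nu\|^2\le\eps$ for every probability measure $\nu$. In particular $\|y\|^2\le\eps$, and $\Gamma:=\int y\otimes y\dif\mu$ has trace at most $\eps$. For the neural net, $N\Gamma=\beta\Sigma$.

Let $P_k$ be the law of the first $k$ coordinates under $P$, and let $D_k:=D(P_k\|\mu^{\otimes k})$, with $D_0=0$. The Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
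-\log Z=\min_Q\Big\{D(Q\|\mu^{\otimes N})+\frac12\E_Q\|S\|^2\Big\},
\end{equation}
with the minimum attained at $P$. The choice $Q=\mu^{\otimes N}$ gives the first-order bound (cf.\ \citealp{nitandaetal})
\begin{equation}\label{eq:crude}
D_N+\frac12\E_P\|S\|^2=-\log Z\le\frac b2 .
\end{equation}

Our first theorem is proved by revealing the neurons one at a time. The use of a hierarchy in $k$ is due to \citet{lacker}, and the use of conditional laws to \citet{rw}. The new step is inequality \eqref{eq:step}. It replaces their log-Sobolev inequality and yields a closed recursion for the second moments of the Doob martingale of $S$.

\begin{theorem}\label{thm:chaos}
Every centered system satisfies the following:
\begin{enumerate}
\item $D_k\le7\big(k\psi(b/N)+\psi(b)k^2/N^2\big)$ for $1\le k\le N$.
\item $\big|\log\frac{\mathrm dP_1}{\mathrm d\mu}(w)\big|\le(b+2b^{3/2})/N$ for all $w$.
\end{enumerate}
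\end{theorem}

\begin{proof}
Let $(W^1,\dots,W^N)\sim P$, let $\cF_k$ be generated by $W^1,\dots,W^k$, and put
\[
Y_i:=y(W^i),\qquad S_k:=\sum_{i\le k}Y_i,\qquad M_k:=\E[S|\cF_k],\qquad m_k:=\E\|M_k\|^2 .
\]
For $0\le k<N$, let $p_k$ be the conditional density of $W^{k+1}$ given $\cF_k$ with respect to $\mu$, and let $a_k:=\int yp_k\dif\mu$. We use the everywhere-defined versions obtained by integrating \eqref{eq:P}. By exchangeability,
\begin{equation}\label{eq:M}
M_k=S_k+(N-k)a_k .
\end{equation}
Moreover, $p_k$ is also the conditional density of $W^N$, so it is a martingale in $k$. The chain rule gives $D_{k+1}-D_k=\E\int p_k\log p_k\dif\mu$, which is nondecreasing in $k$ by Jensen's inequality. Hence $D_k/k$ is nondecreasing.

We first show that, for $0\le k<N$,
\begin{equation}\label{eq:step}
\frac12(D_{k+1}-D_k)+\E\ave{M_k,a_k}\le\eps(m_{k+1}-m_k)+\frac{\eps^2}4 .
\end{equation}
Condition on $\cF_k$, and write $p=p_k$ and $M(w):=\E[S|\cF_k,W^{k+1}=w]$. For any $w,w'$, with $v:=y(w')-y(w)$, Jensen's inequality gives
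\[
\frac{p(w')}{p(w)}=\E\big[e^{-\ave{S,v}-\|v\|^2/2}\,\big|\,\cF_k,W^{k+1}=w\big]\ge e^{-\ave{M(w),v}-\eps/2}.
\]
Thus the bounded function $r_0:=\log p+\ave{M_k,y}$ satisfies $r_0(w)-r_0(w')\le\ave{M(w)-M_k,v}+\eps/2$. Taking the supremum over $w'$, we see that $r:=r_0-\inf r_0$ obeys
\begin{equation}\label{eq:r}
0\le r(w)\le\sqrt\eps\,\|M(w)-M_k\|+\frac\eps2 .
\end{equation}
Let $K:=\int(p-1)\log p\dif\mu=D(p\mu\|\mu)+D(\mu\|p\mu)$. Since $r\ge0$ and $(p-1)_+^2/p\le(p-1)\log p$, the Cauchy--Schwarz inequality gives
\[
K+\ave{M_k,a_k}=\int r(p-1)\dif\mu\le\int r(p-1)_+\dif\mu\le\Big(K\int r^2p\dif\mu\Big)^{1/2}\le\frac K2+\frac12\int r^2p\dif\mu .
\]
By \eqref{eq:r}, $\E\int r^2p\dif\mu\le2\eps\E\|M_{k+1}-M_k\|^2+\eps^2/2=2\eps(m_{k+1}-m_k)+\eps^2/2$. Since $\E K\ge D_{k+1}-D_k$, this proves \eqref{eq:step}.

We now bound $\E\ave{M_k,a_k}$ from below in two ways. By \eqref{eq:crude}, $m_N\le N\eps$. Hence \eqref{eq:M} and exchangeability give
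\[
(N-k)\E\ave{M_k,a_k}=m_k-\E\ave{S,S_k}=m_k-\frac kNm_N\ge m_k-k\eps .
\]
Insert this in \eqref{eq:step} and discard the nonnegative entropy increment. As $m_{k+1}\ge m_k$, we get
\[
m_k\le k\eps+b(m_{k+1}-m_k)+b\eps/4 .
\]
Backward induction from $m_N\le N\eps$ now yields
\begin{equation}\label{eq:mk}
m_k\le\eps\Big(k+\frac54b\Big),\qquad0\le k\le N.
\end{equation}
Indeed, the bound at $k+1$ implies $(1+b)m_k\le k\eps+b\eps/4+b\eps(k+1+\frac54b)=(1+b)\eps(k+\frac54b)$.

For the second lower bound, let $\theta:=\max\{0,-\E\ave{Y_1,Y_2}\}$, with $\theta:=0$ if $N=1$. By \eqref{eq:M},
\[
\E\ave{M_k,a_k}=\E\ave{S_k,Y_{k+1}}+(N-k)\E\|a_k\|^2\ge-k\theta .
\]
Summing \eqref{eq:step} and using \eqref{eq:mk}, we obtain
\begin{equation}\label{eq:Dk}
D_k\le k(k-1)\theta+2\eps m_k+\frac{k\eps^2}2\le k(k-1)\theta+\frac52(k+b)\eps^2 .
\end{equation}
Item 1 follows by considering three cases.
\begin{itemize}
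\item If $b>N$, then $D_k\le kD_N/N\le k\eps/2$ by \eqref{eq:crude}, and $\eps=\psi(\eps)$.
\item If $1<b\le N$, then $0\le\E\|S\|^2\le N\eps+N(N-1)\E\ave{Y_1,Y_2}$ gives $\theta\le2\eps/N$. Take $l:=\max\{k,\lceil b\rceil\}\le N$. Since $l-1\le k+b$,
\[
D_k\le\frac klD_l\le k\big((l-1)\theta+5\eps^2\big)\le\frac{2bk^2}{N^2}+7k\eps^2 .
\]
\item If $b\le1$, we claim that $\theta\le7\eps^2$. We may assume $N\ge2$. The variable $\ave{Y_1,Y_2}$ is bounded by $\eps$ and has mean zero under $\mu^{\otimes2}$. Pinsker's inequality and \eqref{eq:Dk} give $\theta^2\le2\eps^2D_2\le4\eps^2\theta+15\eps^4$, which proves the claim. Then \eqref{eq:Dk} gives $D_k\le7k^2\eps^2=7\psi(b)k^2/N^2$.
\end{itemize}

For item 2, note that $\mathrm dP_1/\mathrm d\mu$ is proportional to $e^{-U(y(w))}$, where
\begin{equation}\label{eq:U}
U(h):=-\log\int\exp\Big(-\frac12\Big\|h+\sum_{i<N}y(w^i)\Big\|^2\Big)\dif\mu^{\otimes(N-1)} .
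\end{equation}
Given $h$, Lemma~\ref{lm:fixed} provides $z$ with $z=h+(N-1)\int y\dif\mu_z$, where $\mu_z\propto e^{-\ave{z,y}}\mu$. Put $\tilde y:=y-\int y\dif\mu_z$, so that $h+\sum_{i<N}y(w^i)=z+\sum_{i<N}\tilde y(w^i)$. Expanding the square shows that the normalized integrand in \eqref{eq:U} defines the centered system of $N-1$ neurons built from $(\mu_z,\tilde y)$, with the same $\eps$. The gradient $\nabla U(h)$ is the mean of $z+\sum_{i<N}\tilde y(w^i)$ in that system. By \eqref{eq:mk} with $k=0$,
\begin{equation}\label{eq:gradU}
\|\nabla U(h)-z\|\le2\sqrt N\,\eps .
\end{equation}
(For $N=1$ the left side is zero.) The inequality $se^{-s}\le s$ gives $\ave{z,\int y\dif\mu_z}\le0$, so $\|z\|\le\|h\|$. Integrating $\nabla U$ along the segment from $y(w)$ to $y(w')$, we get
\[
|U(y(w))-U(y(w'))|\le\sqrt\eps\big(\sqrt\eps+2\sqrt N\eps\big)=\frac{b+2b^{3/2}}N .
\]
A density with respect to $\mu$ has infimum at most $1$ and supremum at least $1$, so item 2 follows.
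\end{proof}

We turn to the partition function. Our lower bound on $-\log Z$ uses the sine-Gordon representation and Gaussian domination, tools from the theory of charge-symmetric gases \citep{fp,kennedy}. The upper bound comes from a sequential sampler with linear feedback, similar in spirit to the self-balancing walk of \citet{als}. We stop the feedback separately for each candidate weight. This preserves the martingale structure and avoids logarithmic losses.

\begin{theorem}\label{thm:det}
Every centered system satisfies
\begin{equation}\label{eq:det}
-\frac14N\eps^2\le-\log Z-\frac12\log\det(I+N\Gamma)\le cN\eps^2 .
\end{equation}
The middle expression is also at most $N\eps/2$ in absolute value.
\end{theorem}

\begin{proof}
Both $-\log Z$ and $\frac12\log\det(I+N\Gamma)$ lie in $[0,N\eps/2]$, which proves the last claim.

For the lower bound, we may assume that $y$ takes values in a finite-dimensional space. Indeed, orthogonal projections preserve \eqref{eq:centered}, and along projections increasing to the identity $Z$ converges and $\Gamma$ converges in trace norm. Let $\gamma$ be the standard Gaussian measure on this space and $\chi(g):=\int e^{\mathrm i\ave{g,y}}\dif\mu$, so that $Z=\int\chi^N\dif\gamma$. Let $\xi:=y(W)-y(W')$ for independent $W,W'\sim\mu$. Then $|\chi(g)|^2=\E\cos\ave{g,\xi}$, and therefore
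\[
|\chi(g)|^N\le\Theta(g):=\exp\Big(-\frac N2\E[1-\cos\ave{g,\xi}]\Big).
\]
The function $\Theta$ is the characteristic function of the sum of a Poisson$(N/2)$ number of independent copies of $\xi$. Thus Lemma~\ref{lm:dom} applies to the probability measure $\nu\propto\Theta\gamma$. Put $G(g):=\frac N{48}\E\ave{g,\xi}^4$. Since $1-\cos s\ge s^2/2-s^4/24$ and $\E[\xi\otimes\xi]=2\Gamma$, Jensen's inequality gives
\[
\det(I+N\Gamma)^{-1/2}=\int e^{-N\ave{\Gamma g,g}/2}\dif\gamma\ge\int\Theta e^{-G}\dif\gamma\ge e^{-\int G\dif\nu}\int\Theta\dif\gamma\ge e^{-10N\eps^2/48}Z .
\]
This proves the lower bound.

For the upper bound, we may assume $\eps\le1/4$, since otherwise $N\eps/2\le2N\eps^2$. We construct a trial law $Q$ for \eqref{eq:gibbs}. Put $A_j:=(I+(N-j)\Gamma)^{-1}$ for $1\le j\le N$, and $L_0:=0$. Given $L_0,\dots,L_j$, define for each $w$
\[
\ell_j(w):=\ave{L_j,y(w)},\qquad \tilde\ell_j(w):=\ell_{j\wedge\tau(w)}(w),\qquad q_j(w):=\tilde\ell_j(w)-\int\tilde\ell_j\dif\mu ,
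\]
where $\tau(w)$ is the first index $i$ with $|\ell_i(w)|>1/4$, or $\infty$ if there is none. Draw $W^{j+1}$ from $(1-q_j)\mu$ and set
\[
\bar a_j:=\int y(1-q_j)\dif\mu,\qquad\zeta_{j+1}:=y(W^{j+1})-\bar a_j,\qquad L_{j+1}:=L_j+A_{j+1}\zeta_{j+1}.
\]
Inductively, $\|\zeta_j\|\le\sqrt\eps$, so the increments $\Delta_j(w):=\ell_j(w)-\ell_{j-1}(w)$ are bounded by $\eps$. Hence $|\tilde\ell_j|\le1/2$ and $|q_j|\le1$, and $1-q_j$ is a probability density bounded by $2$.

From now on, expectations and the filtration $(\cF_j)$ refer to the law $Q$ of this sequence. For each $w$, the processes $\ell_j(w)$, $\tilde\ell_j(w)$ and $q_j(w)$ are martingales starting at zero. Consequently every $W^j$ has marginal law $\mu$, and
\begin{equation}\label{eq:cov}
\E[\zeta_j\otimes\zeta_j|\cF_{j-1}]\preceq2\Gamma,\qquad\E[\zeta_j\otimes\zeta_j]\preceq\Gamma .
\end{equation}
Let $v_j(w):=\ave{A_j\Gamma A_jy(w),y(w)}$ and $V_j(w):=\E[\Delta_j(w)^2|\cF_{j-1}]$. Then $V_j\le2v_j$ and $\E V_j\le v_j$. Each eigenvalue $\lambda$ of $\Gamma$ satisfies $\sum_{n\ge0}\lambda/(1+n\lambda)^2\le\lambda+1\le2$, so $\sum_jv_j\le2\eps$. Put $\ell^*(w):=\max_{j\le N}|\ell_j(w)|$. The inequality $\E(\ell^*)^4\le c\,\E[(\sum_jV_j)^2+\max_j\Delta_j^4]$ of \citet[Theorem~21.1]{burkholder} and Markov's inequality give, uniformly in $w$ and $j$,
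\begin{equation}\label{eq:four}
\E\ell^*(w)^4\le c\eps^2,\qquad\E q_j(w)^4\le c\eps^2,\qquad Q\{\tau(w)\le N\}\le c\eps^2 .
\end{equation}

Next we estimate the terminal cost. Define the $\cF_{i-1}$-measurable operators
\[
\Gamma_i:=\int\1\{\tau(w)<i\}\,y(w)\otimes y(w)\,\mu(\mathrm dw),\qquad 0\preceq\Gamma_i\preceq\Gamma .
\]
Since $\tilde\ell_j=\sum_{i\le j}\1\{\tau\ge i\}\Delta_i$, we have $\bar a_j=-\int y\tilde\ell_j\dif\mu=-\sum_{i\le j}(\Gamma-\Gamma_i)A_i\zeta_i$. Using $I-(N-i)\Gamma A_i=A_i$, we find
\[
S=\sum_{i=1}^N\zeta_i+\sum_{j=0}^{N-1}\bar a_j=L_N+L',\qquad L':=\sum_{i=1}^N(N-i)\Gamma_iA_i\zeta_i .
\]
The summands of $L'$ are martingale differences. Because $\Gamma_i\preceq\Gamma$,
\[
(N-i)\|\Gamma_iA_i\Gamma^{1/2}\|_{\rm HS}\le\|\Gamma_i^{1/2}\|_{\rm HS}\,(N-i)\|\Gamma^{1/2}A_i\Gamma^{1/2}\|\le(\tr\Gamma_i)^{1/2}.
\]
Thus \eqref{eq:cov} and \eqref{eq:four} give $\E\|L'\|^2\le2\sum_i\E\tr\Gamma_i\le cN\eps^3$. Also, $\E\|L_N\|^2\le\sum_i\tr(A_i^2\Gamma)\le N\eps$. By Cauchy--Schwarz,
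\begin{equation}\label{eq:terminal}
\E\|S\|^2\le\sum_{i=1}^N\tr(A_i^2\Gamma)+cN\eps^2 .
\end{equation}

It remains to estimate $D(Q\|\mu^{\otimes N})=\sum_{j<N}\E\int(1-q_j)\log(1-q_j)\dif\mu$. For $|q|\le1$,
\[
(1-q)\log(1-q)=-q+\sum_{n\ge2}\frac{q^n}{n(n-1)}\le-q+\frac{q^2}2+\frac{q^3}6+\frac{q^4}3 .
\]
The linear term integrates to zero, and the quartic term is controlled by \eqref{eq:four}. The quadratic term satisfies
\[
\E\int q_j^2\dif\mu\le\E\int\tilde\ell_j^2\dif\mu\le\sum_{i\le j}\int v_i\dif\mu=\sum_{i\le j}\tr(A_i^2\Gamma^2).
\]
The cubic term requires cancellation. We have $|\tilde\ell_j-\ell_j|\le2\ell^*\1\{\ell^*>1/4\}\le8(\ell^*)^2$ and $\int\ell_j\dif\mu=0$. Hence $q_j-\ell_j$ has norm at most $c\eps$ in $L^2(Q\otimes\mu)$. By \eqref{eq:four}, so does $q_j^2+q_j\ell_j+\ell_j^2$, and therefore $\E\int|q_j^3-\ell_j^3|\dif\mu\le c\eps^2$. Now fix $w$. Since $v_i$ is deterministic and $\E\ell_{i-1}=0$,
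\[
\E\ell_j^3=\sum_{i\le j}\Big(3\E[\ell_{i-1}(V_i-v_i)]+\E\Delta_i^3\Big),\qquad|\E\Delta_i^3|\le\eps v_i .
\]
With $h_i(w'):=\ave{A_iy(w),y(w')}$, we have $\int h_i\dif\mu=0$ and $\int h_i^2\dif\mu=v_i$, so
\[
|V_i-v_i|=\Big|\int h_i^2q_{i-1}\dif\mu+\Big(\int h_iq_{i-1}\dif\mu\Big)^2\Big|\le\int(h_i^2+v_i)|q_{i-1}|\dif\mu .
\]
Minkowski's inequality and \eqref{eq:four} give $\|V_i-v_i\|_{L^2(Q)}\le c\sqrt\eps\,v_i$ and $\|\ell_{i-1}\|_{L^2(Q)}\le c\sqrt\eps$. It follows that $|\E\ell_j^3|\le c\eps\sum_iv_i\le c\eps^2$. Collecting the four terms and summing over $j$,
\begin{equation}\label{eq:entQ}
D(Q\|\mu^{\otimes N})\le\frac12\sum_{i=1}^N(N-i)\tr(A_i^2\Gamma^2)+cN\eps^2 .
\end{equation}

Together, \eqref{eq:gibbs}, \eqref{eq:terminal} and \eqref{eq:entQ} give $-\log Z\le\frac12\sum_i\tr(A_i\Gamma)+cN\eps^2$. Finally, $s\le\log(1+s)+s^2/2$ for $s\ge0$, so every eigenvalue $\lambda$ of $\Gamma$ satisfies
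\[
\sum_{n=0}^{N-1}\frac\lambda{1+n\lambda}\le\log(1+N\lambda)+\frac{N\lambda^2}2 .
\]
Summing over the eigenvalues and using $\tr\Gamma^2\le\eps^2$ completes the proof.
\end{proof}

\subsection{The dynamic formulation: solution of the $N$-neuron control problem}

For $t<T$, define the feedback laws
\[
\varphi(w,t):=\nabla_w\log\E\rho^\star(w+B_{T-t}),\qquad
\varphi_N(\bd w,t):=\nabla_{\bd w}\log\E\exp\Big(-\frac{N\beta}2R_N(\bd w+\bd B_{T-t})\Big).
\]
We can now state the main result. The mean-field half of item 1 is Theorem~3 of \citet{tr}, here without smoothness assumptions. Its $N$-neuron half is an instance of the classical variational formula \citep{bd,lehec}. Items 2--4 are new.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the following hold for all $\beta,T>0$ and $N\ge1$, with $b=\beta\kappa^2$ and $\psi(s)=\min\{s,s^2\}$:
\begin{enumerate}
\item The unique optimal mean-field control is $u_t=\varphi(W_t,t)$. It gives $W_T\sim\mu^\star$ and $J^\star=\beta F(\mu^\star)$. The unique optimal $N$-neuron strategy is $\bd u_t=\varphi_N(\bd W_t,t)$. It is exchangeable and gives $\bd W_T\sim P$.
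\item The optimal values satisfy
\begin{equation}\label{eq:main1}
\Big|J_N^\star-J^\star-\frac1{2N}\log\det(I+\beta\Sigma)\Big|\le c\,\psi\Big(\frac bN\Big).
\end{equation}
\item Let $\bd\mu^\star$ be the path law of the optimal mean-field process, and let $\bd P_k$ be the joint path law of $k$ of the $N$ optimally controlled neurons. Then, for $1\le k\le N$,
\begin{equation}\label{eq:main2}
D\big(\bd P_k\,\|\,(\bd\mu^\star)^{\otimes k}\big)\le7\Big(k\,\psi\Big(\frac bN\Big)+\psi(b)\frac{k^2}{N^2}\Big).
\end{equation}
\item The path law of a single neuron satisfies
\begin{equation}\label{eq:main3}
\Big\|\log\frac{\mathrm d\bd P_1}{\mathrm d\bd\mu^\star}\Big\|_{L^\infty(\bd\mu^\star)}\le\frac{b+2b^{3/2}}N .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Both $\rho^\star$ and $\rho_N:=\mathrm dP/\mathrm d\gamma_T^{\otimes N}$ have bounded logarithms, so Lemma~\ref{lm:follmer} applies to them. For $\rho^\star$, the lemma and \eqref{eq:square} give
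\[
J(u)=\beta F(\mu^\star)+\frac12\E\int_0^T\|u_t-\varphi(W_t,t)\|^2\dif t+\frac\beta2\|\hat f_{\mathrm{Law}(W_T)}-f^\star\|^2 .
\]
The last two terms vanish for the feedback $\varphi$, and the first of them is positive for every other control. For $\rho_N$, the lemma and \eqref{eq:Z} give
\[
J_N(\bd u)=\beta F(\mu^\star)-\frac1N\log Z+\frac1{2N}\E\int_0^T\|\bd u_t-\varphi_N(\bd W_t,t)\|^2\dif t .
\]
Exchangeability follows from the symmetry of $R_N$ and strong uniqueness. This proves item 1 and shows that $N(J_N^\star-J^\star)=-\log Z$. Item 2 is now Theorem~\ref{thm:det}.

By Lemma~\ref{lm:follmer}, $\bd P_N$ and $\bd\mu^\star$ have densities $\rho_N$ and $\rho^\star$, evaluated at the endpoints, with respect to Wiener measure. Integrating out $N-k$ paths gives
\[
\frac{\mathrm d\bd P_k}{\mathrm d(\bd\mu^\star)^{\otimes k}}(\omega^1,\dots,\omega^k)=\frac{\mathrm dP_k}{\mathrm d(\mu^\star)^{\otimes k}}\big(\omega^1(T),\dots,\omega^k(T)\big).
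\]
Items 3 and 4 therefore follow from Theorem~\ref{thm:chaos}.
\end{proof}

The right-hand sides of \eqref{eq:main1}--\eqref{eq:main3} do not involve $T$, $d$ or $f$. Moreover, the formula for $\varphi_N$ does not refer to $\mu^\star$, and yet, by \eqref{eq:main2} and Pinsker's inequality, each neuron is within $3b/N$ of the F\"ollmer process for $\mu^\star$ in total variation. Accuracy $\alpha$ is thus reached at width $O(b/\alpha)$, whereas \eqref{eq:crude} gives $O(b/\alpha^2)$. For smooth features, $P$ is also the invariant law of the $N$-neuron Langevin dynamics, so Theorem~\ref{thm:chaos} bounds the stationary bias of that dynamics. We make no claim about its mixing time or about the cost of evaluating $\varphi_N$.

\section{The F\"ollmer drift as approximation to finite-width control}

\subsection{Optimal control vs.\ independent F\"ollmer drifts}

If every neuron follows $\varphi$ independently, the cost is $J^\star+\beta\tr\Sigma/(2N)$ and $\E\|\hat f_N-f^\star\|^2=\tr\Sigma/N$. The effect of cooperation is described by
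\[
\Lambda:=\log\det(I+\beta\Sigma),\qquad d_\beta:=\tr\big[\beta\Sigma(I+\beta\Sigma)^{-1}\big],
\]
which satisfy $d_\beta\le\Lambda\le\beta\tr\Sigma$.

\begin{corollary}
Let $\delta:=b^2/N$. Under the optimal $N$-neuron strategy,
\begin{align*}
\Big|\beta N\,\E\|\hat f_N(\bd W_T)-f^\star\|^2-d_\beta\Big|&\le c\big(\sqrt{\delta d_\beta}+\delta\big),\\
\Big|N\,\E\int_0^T\|u^1_t-\varphi(W^1_t,t)\|^2\dif t-(\Lambda-d_\beta)\Big|&\le c\big(\sqrt{\delta d_\beta}+\delta\big).
\end{align*}
\end{corollary}

\begin{proof}
Let $g(s):=-\log\int e^{-s\|S\|^2/2}\dif\mu^{\otimes N}$ and $g_0(s):=\frac12\log\det(I+s\beta\Sigma)$. On $[1/2,3/2]$, we have $|g_0''|\le2d_\beta$, and Theorem~\ref{thm:det} applied to $\sqrt s\,y$ gives $|g-g_0|\le c\delta$. Since $g$ is concave, comparison with its left and right difference quotients yields
\[
|g'(1)-g_0'(1)|\le hd_\beta+c\delta/h,\qquad0<h\le1/2 .
\]
Take $h=\min\{1/2,\sqrt{\delta/d_\beta}\}$. As $2g'(1)=\E_P\|S\|^2$ and $2g_0'(1)=d_\beta$, the first claim follows. Applying Lemma~\ref{lm:follmer} to $(\rho^\star)^{\otimes N}$ and the optimal strategy gives
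\[
\frac N2\E\int_0^T\|u^1_t-\varphi(W^1_t,t)\|^2\dif t=D(P\|\gamma_T^{\otimes N})-N\int\log\rho^\star\dif P_1=D_N=g(1)-g'(1),
\]
which proves the second claim.
\end{proof}

For example, suppose $\Sigma$ has rank $r\ge1$ and $N\ge b^2$. Then the optimal net has mean squared distance $O(r/(\beta N))$ from $f^\star$, and its excess cost is $O\big((1+r\log(1+b/r))/N\big)$.

\subsection{Optimality of the error bounds}

\begin{theorem}\label{thm:lower}
Fix $\beta,T,\kappa>0$, $d\ge1$ and $1\le k\le N$. In each of \eqref{eq:main1} and \eqref{eq:main2}, the supremum of the left side over all $(\pi,f,\sigma)$ satisfying Assumption~\ref{as} is at least a positive absolute constant times the right side. The same holds for \eqref{eq:main3} when $N\ge b$.
\end{theorem}

\begin{proof}
Let $\pi$ be uniform on $[0,1]$, let $e_0,e_1,\dots$ be bounded orthonormal functions, and put $\eta:=\eps/4$. Any centered, finitely supported law on the ball of radius $\sqrt\eta$ in $\cH$ is the image of $\gamma_T$ under a step function $y$. Take $\phi=\sqrt{N/\beta}\,y$ and $f=0$. Then Assumption~\ref{as} holds, and $\mu^\star=\gamma_T$ because $F(\gamma_T)=0$. It therefore suffices to specify the law of $y$. Below, $v$ is uniform on $\{\pm e_1,\dots,\pm e_n\}$.

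In the first example, $y=0$ with probability $p:=(1+e^{\eta/4})^{-1}$, and $y=\sqrt\eta\,v$ otherwise. Let $n\to\infty$ with $N$ fixed. With probability tending to one, the nonzero $Y_i$ are orthogonal, and then $\|S\|^2=\eta\,\#\{i:Y_i\ne0\}$. Since $p+(1-p)e^{-\eta/2}=e^{-\eta/4}$, we get $-\log Z\to N\eta/4$. Under $P$, the events $\{Y_i=0\}$ become independent, with probability $pe^{\eta/4}=1-p$. Also, $\log\det(I+N\Gamma)\to N\eta(1-p)$. Put
\[
\alpha:=(1-2p)\frac\eta4=\frac\eta4\tanh\frac\eta8\ge c\,\psi(\eps).
\]
The left side of \eqref{eq:main1} tends to $\alpha$, which settles that bound. The number $\alpha$ is also the relative entropy between the Bernoulli laws with parameters $1-p$ and $p$, so data processing gives $\liminf D_k\ge k\alpha$. Finally, the left side of \eqref{eq:main3} has limit inferior at least $\eta/4$. This settles \eqref{eq:main3} for $b\le b_0$, where $b_0$ is any absolute constant.

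The second example produces the remaining term of \eqref{eq:main2}. Take $n=\lceil b\rceil$, so that $\psi(b)\le2b^2/n$, and let $k_0\ge16$ be a large absolute constant. If $k<k_0n$, then $\psi(b)k^2/N^2\le\min\{2k_0k\eps^2,k\eps\}\le2k_0k\psi(\eps)$, and the first example suffices. Otherwise take $y=\sqrt\eta\,v$. We have $N\ge k_0n$ and $N\eta/n\le1/4$. For $k_0$ large enough, \eqref{eq:crude} and \eqref{eq:det} give
\[
\E_P\|S\|^2\le n\log\Big(1+\frac{N\eta}n\Big)+cN\eta^2\le N\eta-\frac{N^2\eta^2}{8n}.
\]
By exchangeability, $\E_P\ave{Y_1,Y_2}\le-\eta^2/(8n)$, and so $\E_P\|S_k\|^2\le k\eta-k^2\eta^2/(16n)$. Now apply \eqref{eq:gibbs} and the lower bound in \eqref{eq:det} to $k$ neurons with the map $\sqrt s\,y$. Since $k\ge16n$,
\[
D_k+\frac s2\E_P\|S_k\|^2\ge\frac n2\log\Big(1+\frac{sk\eta}n\Big)-4ks^2\eta^2\ge\frac{sk\eta}2-\frac{s^2k^2\eta^2}{2n}.
\]
The choice $s=1/32$ gives $D_k\ge k^2\eta^2/(2048n)\ge c\,\psi(b)k^2/N^2$. Taking the larger of the two lower bounds settles \eqref{eq:main2}.

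The third example treats \eqref{eq:main3} for $b_0\le b\le N$, with $b_0\ge8$ large. Let $y=\pm\sqrt\eta\,e_0$ with probability $1/(2n)$ each. Otherwise, let $y$ be $-e_0/\sqrt N$ or $e_0/\sqrt N+\sqrt{\eta/2}\,v$, with equal probabilities. This law is centered, and $\|y\|^2\le\eta$. Let $\Xi$ be a sum of $N-1$ independent uniform variables on $\{\pm N^{-1/2}\}$, and put $h:=\eta\sqrt N/8$. As $n\to\infty$, orthogonality shows that the function \eqref{eq:U} satisfies
\[
U(se_0)\longrightarrow-\log\E e^{-(s+\Xi)^2/2-h\Xi}+\text{const}=U_0(s+h)-hs+\text{const},
\]
where $U_0(x):=-\log\E e^{-(x+\Xi)^2/2}$ and the constants do not depend on $s$. Apply \eqref{eq:gradU} to the scalar system with values $\pm N^{-1/2}$, whose squared diameter is $4/N$. It gives
\[
|U_0'(x)-z|\le\frac8{\sqrt N},\qquad\text{where}\quad z+\frac{N-1}{\sqrt N}\tanh\frac z{\sqrt N}=x .
\]
For $0\le x\le\sqrt N$ we have $z\le2x/3$, because $\tanh t\ge3t/4$ on $[0,1]$. Now $h=b/(32\sqrt N)$ and $\sqrt\eta=\sqrt b/(2\sqrt N)$. Thus, for $b_0$ large and $|s|\le\sqrt\eta$, we have $0\le s+h\le\sqrt N$ and
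\[
U_0'(s+h)-h\le-\frac h3+\sqrt\eta+\frac8{\sqrt N}\le-\frac h4 .
\]
In the limit, the values of $\log(\mathrm dP_1/\mathrm d\mu)$ on the two sets $\{y=\pm\sqrt\eta\,e_0\}$ therefore differ by at least $\sqrt\eta\,h/2=b^{3/2}/(128N)$. Both sets have positive measure for every $n$, which completes the proof.
\end{proof}

As $b\to\infty$, a single neuron thus has two distinct worst-case width thresholds. It approaches the F\"ollmer process in relative entropy exactly when $N/b\to\infty$. Uniform convergence of its likelihood ratio holds exactly when $N/b^{3/2}\to\infty$.

\appendix
\section{Miscellanea}

\subsection{The F\"ollmer drift}

The next lemma is a version of the results of \citet{follmer}; see also \citet{lehec}. We include a proof because our densities need not be continuous.

\begin{lemma}\label{lm:follmer}
Let $\rho$ be a probability density with respect to $\gamma_T$ on a Euclidean space, with $\log\rho$ bounded. For $t<T$, put $h(w,t):=\E\rho(w+B_{T-t})$ and $\varphi_\rho:=\nabla_w\log h$. The equation $\mathrm dW_t=\varphi_\rho(W_t,t)\dif t+\mathrm dB_t$, $W_0=0$, has a unique strong solution. Its path law is $\rho(\omega(T))\bd\gamma_T(\mathrm d\omega)$, and $\frac12\E\int_0^T\|\varphi_\rho(W_t,t)\|^2\dif t=D(\rho\gamma_T\|\gamma_T)$. Moreover, for any control $u$ and $W_t=\int_0^tu_s\dif s+B_t$,
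\begin{equation}\label{eq:verify}
\E\Big[\frac12\int_0^T\|u_t\|^2\dif t-\log\rho(W_T)\Big]=\frac12\E\int_0^T\|u_t-\varphi_\rho(W_t,t)\|^2\dif t .
\end{equation}
\end{lemma}

\begin{proof}
The function $h$ is bounded above and away from zero, and $\partial_th+\frac12\Delta h=0$. Its derivatives are bounded for $t\le s$, for each $s<T$. Thus the equation has a unique strong solution on $[0,T)$. For any control, It\^o's formula gives
\[
\mathrm d\log h(W_t,t)=\Big(\ave{\varphi_\rho,u_t}-\frac12\|\varphi_\rho\|^2\Big)\dif t+\ave{\varphi_\rho,\mathrm dB_t}.
\]
This proves \eqref{eq:verify} on $[0,s]$, with $h(W_s,s)$ in place of $\rho(W_T)$. For the feedback $\varphi_\rho$, it bounds the expected energy uniformly in $s$, so the solution extends continuously to $T$. By Girsanov's theorem, its law up to time $s$ has density $h(\omega(s),s)$ with respect to Wiener measure. This identifies the path law.

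Martingale convergence gives $h(\omega(s),s)\to\rho(\omega(T))$ for $\bd\gamma_T$-almost every $\omega$. A process with a finite-energy drift has a law absolutely continuous with respect to $\bd\gamma_T$ \citep[Proposition~1]{lehec}. Bounded and monotone convergence as $s\uparrow T$ now give \eqref{eq:verify}. Taking $u=\varphi_\rho$ in \eqref{eq:verify} gives the energy identity.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lm:fixed}
Let $\mu$ be a probability measure, $y$ a bounded measurable map into $\cH$, $a\ge0$ and $h\in\cH$. There is $z\in\cH$ with $z=h+a\int y\dif\mu_z$, where $\mu_z$ is the probability measure proportional to $e^{-\ave{z,y}}\mu$.
\end{lemma}

\begin{proof}
The function $z\mapsto\frac12\|z-h\|^2+a\log\int e^{-\ave{z,y}}\dif\mu$ is differentiable and strongly convex. It therefore has a minimizer, at which its gradient $z-h-a\int y\dif\mu_z$ vanishes.
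\end{proof}

\begin{lemma}[Gaussian domination; cf.\ \citealp{fp}]\label{lm:dom}
Let $\Theta>0$ be the characteristic function of a symmetric random vector $\Xi$ in a Euclidean space with standard Gaussian measure $\gamma$. The probability measure $\nu\propto\Theta\gamma$ satisfies $\int\ave{g,v}^4\nu(\mathrm dg)\le10\|v\|^4$ for all $v$.
\end{lemma}

\begin{proof}
For every $h$,
\[
e^{-\|h\|^2/2}\int e^{\ave{h,g}}\Theta(g)\dif\gamma=\int\Theta(g+h)\dif\gamma=\E\big[\cos\ave{h,\Xi}\,e^{-\|\Xi\|^2/2}\big]\le\int\Theta\dif\gamma .
\]
Thus $\int\cosh\ave{h,g}\dif\nu\le e^{\|h\|^2/2}$. For a unit vector $v$, take $h=2v$ and use $\cosh s\ge1+s^4/24$. This bounds the fourth moment by $\frac32(e^2-1)<10$.
\end{proof}

\end{document}
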